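\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage[T1]{fontenc}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bpsi}{\bar{\psi}}
\newcommand{\bom}{\bar{\omega}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Suppressing the Kelvin-Helmholtz Instability from the Walls:
Nonlinear Feedback Stabilization of Log-Concave Planar Shear Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that finitely many actuators and sensors on the walls of a
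periodic channel can make a Kelvin-Helmholtz unstable shear layer
nonlinearly stable for all times, with no help from viscosity. The
layers considered are symmetric two-dimensional steady flows with
positive vorticity $\bom=P'(\bpsi)$, where $P>0$, $P''>0$ and $\log P$
is concave. They include the hyperbolic-tangent and error-function
mixing layers of every thickness, and rows of Stuart vortices. Blowing
and suction through two arrays of slots is determined from the slip
velocity at the walls by an explicit constant matrix. When the number of
slots and a scalar gain parameter are large enough, every weak solution
of the closed-loop Euler equations with bounded vorticity satisfies
$\|\omega(t)-\bom\|_{L^2}\le C\|\omega(0)-\bom\|_{L^2}$ for all $t\ge0$.
For parallel layers the injected fluid may simply carry the wall
vorticity of the base flow; otherwise its vorticity is also set by
feedback. For the hyperbolic-tangent layer $2(N+1)$ pairs of slots
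suffice, where $N$ is the largest unstable or neutral wavenumber. For
the diffusing error-function layer, with the wall vorticity set by
feedback in place of the no-slip condition, all Navier-Stokes solutions
obey the same bound with an extra factor $e^{-c\nu t}$. The constants
depend on the thickness of the layer, but not on the viscosity $\nu$.
The key step is an identity showing that Arnold's quadratic form is
positive on all perturbations that cannot be seen from the walls.
\end{abstract}

\begin{flushleft}
Keywords: Instability control, Shear layers, Nonlinear stability
\end{flushleft}

\section{Introduction}
\label{sec:intro}

A thin layer separating two streams rolls up into vortices through the
Kelvin-Helmholtz instability. The mechanism is inviscid, and the number
of growing modes increases without bound as the layer becomes thinner.
Whether the roll-up can be prevented by devices placed at a distance
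from the layer is a basic question of flow control. An answer relevant
to high Reynolds numbers must deal with the nonlinear equations and
cannot rely on viscous damping.

\citet{ps18} approached this question through a periodic vortex sheet,
actuated by two arrays of sinks and sources. They showed that Fourier
truncations of the linearized Birkhoff-Rott equation are controllable
when there are enough actuators, and found numerically that a full-state
regulator also stabilizes the discretized nonlinear equation. They
proposed three extensions: layers of finite thickness, feedback based on
measurements, and viscous layers governed by the Navier-Stokes
equations. For regularized models whose unstable wavenumbers do not
exceed $N$, they suggested using $2(N+1)$ pairs of actuators.

Most rigorous work on boundary feedback for fluids concerns a fixed
positive viscosity. It provides stabilization of linearized channel
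flows \citep{vk07,k26a}, recently also with an interface \citep{k26b},
and local nonlinear stabilization in a neighbourhood that depends on the
viscosity \citep{r06}. Global stabilization of Poiseuille flow was
obtained by \citet{blk01} at small Reynolds numbers, and \citet{bkw24}
proposed a nonlinear feedback for that flow at arbitrary Reynolds
numbers. For the Euler equations, \citet{c99} and \citet{g05} stabilized
the state of rest by a state feedback which flushes the vorticity out of
the domain. There are also controllability results for point vortices
\citep{dg22,ahy26}. Without viscosity, however, removing the unstable
eigenvalues of a shear layer leaves a continuous spectrum on the
imaginary axis, and nonlinear stability does not follow.

The classical route to inviscid nonlinear stability is the
energy-Casimir method of \citet{a66}; see \citet{w25} for the periodic
channel. The idea of using feedback to make a conserved functional
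definite goes back, in mechanics, at least to \citet{bkms92}. The work
closest to ours is that of \citet{h19}, who applied this idea to a
sinusoidal shear flow of a charged ideal fluid. His feedback observes
the interior velocity and prescribes the charge at every point of the
domain. We also use two other known ideas. Arnold's functional can be
dissipated where fluid leaves the domain \citep{my02}, and it remains
useful in the presence of viscosity \citep{gs24}.

The goal of this study is to stabilize a shear layer using the walls
alone, both for actuation and for measurement. We consider symmetric
two-dimensional layers satisfying a log-concavity condition, which holds
for the hyperbolic-tangent and error-function profiles of every
thickness. We construct a static, finite-dimensional output feedback
under which the vorticity perturbation $w$ satisfies
\begin{equation}
\|w(t)\|_{L^2}\le C\,e^{-c\nu t}\,\|w(0)\|_{L^2},\qquad t\ge0.
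\label{eq:main}
\end{equation}
For $\nu=0$ this holds for every such layer and every weak solution with
bounded vorticity (Theorem~\ref{thm:euler}). For the hyperbolic-tangent
layer, the number of actuators suggested by Protas and Sakajo is
sufficient. For $\nu>0$ estimate \eqref{eq:main} holds for the diffusing
error-function layer, which is the viscous evolution of a flat vortex
sheet, with $C$ and $c$ independent of $\nu$ (Theorem~\ref{thm:ns}). For
viscous or non-parallel layers the feedback sets the wall vorticity as
well as the normal velocity. In all cases the constants depend on the
thickness. To the best of our knowledge, no boundary feedback was
previously known to stabilize a Kelvin-Helmholtz unstable flow for the
nonlinear Euler equations, or uniformly in the Reynolds number.

The main obstacle is that there are infinitely many independent
perturbations which induce no velocity at the walls. On these a wall
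feedback cannot modify Arnold's quadratic form. We show that for
log-concave layers the form is already positive on all of them, however
many unstable modes the layer has.

The paper is organized as follows. The layers and the actuation are
described in \S\ref{sec:layers}. In \S\ref{sec:control} we determine
when the quadratic form can be made definite and define the feedback.
The Lyapunov functional is introduced in \S\ref{sec:approach} and the
stability theorems are proved in \S\ref{sec:results}. Their scope is
discussed in \S\ref{sec:final}. Existence of closed-loop solutions is
proved in an appendix.

\section{Shear Layers of Finite Thickness}
\label{sec:layers}

Let $D=\TT\times(-b,b)$, where $\TT=\RR/2\pi\ZZ$ and $b>0$. The flow is
governed by
\begin{equation}
\partial_t\omega+\bu\cdot\nabla\omega=\nu\Delta\omega,\qquad
\bu=(u,v)=(\partial_y\psi,-\partial_x\psi),\qquad \omega=-\Delta\psi .
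\label{eq:vort}
\end{equation}
The flow rate along the channel is held at zero, so that the pressure is
periodic up to a term linear in $x$. We write $\|\cdot\|$ and
$\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(D)$,
$\int$ for the integral over $D$, and $\oint$ for the integral over both
walls. The outward normal derivative and velocity are $\partial_n$ and
$u_n$. The inverse of $-\Delta$ with zero Dirichlet data is denoted by
$G$.

\begin{definition}
A \emph{layer} is a function $\bpsi\in C^\infty(\overline D)$, even in
$y$, such that $\partial_y\bpsi<0$ for $0<y\le b$ and
$\bom:=-\Delta\bpsi=F(\bpsi)$, where $F$ is smooth and $F'>0$ on the
range of $\bpsi$. We set $V=F'(\bpsi)$. The layer is \emph{log-concave}
if $F=P'$, where on the range of $\bpsi$
\begin{equation}
P>0,\qquad P'>0,\qquad 0<PP''\le (P')^2 .
\label{eq:LC}
\end{equation}
\end{definition}

Every layer is a steady Euler flow, and $-P(\bpsi)$ is its Bernoulli
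function up to a constant. A layer is \emph{parallel} if it does not
depend on $x$. Its velocity is then $(-U(y),0)$, with $\bom=U'$ and
$V=-U''/U$.

The first examples are given, for $\delta>0$, by
\begin{equation}
\bpsi=-\delta\log\left[\cosh\frac y\delta+a\cos\frac x\delta\right],
\qquad P(s)=\frac{1-a^2}{2}\,e^{2s/\delta}.
\label{eq:stuart}
\end{equation}
They satisfy \eqref{eq:LC} with $PP''=(P')^2$. For $a=0$ we obtain the
profile $U=\tanh(y/\delta)$. For $0<a<1$ and integer $1/\delta$ we
obtain a row of the vortices of \citet{s67}, which involves a steady
transpiration through the walls.

The profile $U=\erf(y/\delta)$ is also a log-concave layer. Indeed,
$\bpsi$ and $\bom$ are analytic functions of $y^2$ with negative
derivatives, so $F$ is smooth and $F'>0$. We take $P(\bpsi)=(1-U^2)/2$
and, by scaling, $\delta=1$. Then $U''=-2yU'$, and \eqref{eq:LC} reduces
to $y(1-U^2)\le UU'$ for $y>0$. Since $U(s)/s$ is decreasing,
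\begin{equation*}
1-U(y)^2=\int_y^\infty 2UU'\,ds
\le\frac{U(y)}{y}\int_y^\infty 2sU'\,ds=\frac{U(y)U'(y)}{y}.
\end{equation*}

\subsection{Kelvin-Helmholtz Instability}
\label{sec:KH}

For a perturbation $w=\omega-\bom$, the second variation of Arnold's
functional is
\begin{equation}
Q(w)=\int\frac{w^2}{V}-\langle w,Gw\rangle=\langle w,Aw\rangle,
\qquad A=\frac1V-G .
\label{eq:Q}
\end{equation}
The operators $V^{1/2}GV^{1/2}$ and $G^{1/2}VG^{1/2}$ have the same
nonzero eigenvalues. Hence $A$ has as many negative and null directions
as the Dirichlet operator $-\Delta-V$. This is also true within each
parity class in $y$ and, for parallel layers, at each wavenumber in $x$.

Suppose that the layer is parallel and that the lowest Dirichlet
eigenvalue of $-\partial_y^2-V$ is $-k_c^2$ with $k_c>0$. Then the
linearized Euler equations with impermeable walls have an exponentially
growing mode at every wavenumber $0<n<k_c$ \citep{l03}. For the two
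profiles above, $k_c$ is of order $1/\delta$ as $\delta\to0$. Only
perturbations that are even in $y$ contribute negative directions.

\begin{lemma}
\label{lem:odd}
For every layer, $Q(w)>0$ whenever $w\ne0$ is odd in $y$.
\end{lemma}

\begin{proof}
On $D^+=\TT\times(0,b)$ the function $z=-\partial_y\bpsi$ is positive
and solves $-\Delta z=Vz$. It vanishes at $y=0$ and is positive at
$y=b$. Let $\varphi>0$ be the first Dirichlet eigenfunction of
$-\Delta-V$ in $D^+$, with eigenvalue $\lambda$. By Green's formula and
Hopf's lemma,
\begin{equation*}
\lambda\int_{D^+}\varphi z=-\int_\TT z(x,b)\,\partial_y\varphi(x,b)\,dx>0 .
\end{equation*}
Thus $-\Delta-V$, and therefore $A$, is positive on odd functions.
\end{proof}

\subsection{Actuation and Measurements}
\label{sec:actuation}

We use the aligned arrangement of \citet{ps18}, with slots in place of
point sources. Each wall carries $N_c\ge2$ slots centred at
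$a_j=2\pi j/N_c$, with indices taken modulo $N_c$. Their common profile
$\rho\in C^\infty(\TT)$ is even, nonnegative, has integral one and is
supported in $|x|\le\pi/(2N_c)$. The functions
\begin{equation*}
\chi_j(x)=\int_{a_j}^{a_j+2\pi/N_c}\rho(x-s)\,ds
\end{equation*}
are linearly independent and form a partition of unity. Let $h_j$ be the
harmonic function in $D$ equal to $\chi_j$ on both walls. Let $\HH$ be
the span of the $h_j$, and let $\Pi$ be the orthogonal projection of
$L^2(D)$ onto $\HH$. For a control vector $\bm c(t)\in\RR^{N_c}$ the
streamfunction is
\begin{equation}
\psi=\bpsi+Gw+h,\qquad h=\sum_j c_jh_j .
\label{eq:psi}
\end{equation}
On both walls $v-\bar v=\sum_j(c_{j-1}-c_j)\rho(x-a_j)$. Thus each slot
blows at the rate at which the opposite slot sucks, and the fluxes on
each wall add up to zero.

The sensors record the perturbation of the velocity jump across the
channel, integrated between neighbouring slots:
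\begin{equation}
m_j=\int_\TT\chi_j(x)\big[u-\bar u\big]_{y=-b}^{y=b}\,dx
=\oint h_j\,\partial_n(\psi-\bpsi).
\label{eq:meas}
\end{equation}

\section{Control-Oriented Characterization of the System}
\label{sec:control}

The feedback defined in \S\ref{sec:feedback} will replace $Q(w)$ by
$Q(w)+\Lambda\|\Pi w\|^2$, where $\Lambda>0$ is a parameter. We first
determine when there is a $c_0>0$ such that
\begin{equation}
Q(w)+\Lambda\|\Pi w\|^2\ge c_0\|w\|^2\qquad\text{for all }w\in L^2(D).
\label{eq:coercive}
\end{equation}

\subsection{Perturbations Invisible from the Walls}
\label{sec:invisible}

For every harmonic $H\in C^\infty(\overline D)$, Green's formula gives
\begin{equation}
\langle w,H\rangle=-\oint H\,\partial_nGw .
\label{eq:green}
\end{equation}
Hence $w$ is orthogonal to all such $H$ exactly when $w=-\Delta\phi$
with $\phi\in H^2_0(D)$, that is, when it induces no velocity on the
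walls. For these perturbations $\Pi w=0$, whatever actuators are used. A
necessary condition for \eqref{eq:coercive} is therefore
\begin{equation}
Q(-\Delta\phi)=\int\left(\frac{|\Delta\phi|^2}{V}-|\nabla\phi|^2\right)>0
\qquad\text{for all }\phi\in H^2_0(D)\setminus\{0\}.
\label{eq:adm}
\end{equation}
We call a layer \emph{admissible} if \eqref{eq:adm} holds. In what
follows $\partial_\pm=(\partial_x\pm i\partial_y)/2$, and an asterisk
denotes complex conjugation.

\begin{proposition}
\label{prop:identity}
Every log-concave layer is admissible. More precisely, let
$p=P(\bpsi)$, let $\phi\in H_0^2(D)$ be real and set
$g=2\partial_-\phi/\bom$. Then
\begin{equation}
Q(-\Delta\phi)=4\int p\,|\partial_-g|^2
+4\int\left(\frac{\bom^2}{V}-p\right)|\partial_+g|^2 .
\label{eq:identity}
\end{equation}
\end{proposition}

\begin{proof}
By density it suffices to prove \eqref{eq:identity} for
$\phi\in C_c^\infty(D)$. The steady equation gives
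\begin{equation*}
\nabla p=\bom\nabla\bpsi,\qquad \nabla\bom=V\nabla\bpsi,\qquad
\Delta p=V|\nabla\bpsi|^2-\bom^2 .
\end{equation*}
We have $|\nabla\phi|=\bom|g|$ and
$\Delta\phi=2\partial_+(\bom g)=2\bom\,\partial_+g+2Vg\,\partial_+\bpsi$.
Consequently
\begin{equation}
\frac{|\Delta\phi|^2}{V}-|\nabla\phi|^2
=\frac{4\bom^2}{V}|\partial_+g|^2+|g|^2\Delta p
+8\,\Re\left(g^*\,\partial_+g\,\partial_-p\right).
\label{eq:pointwise}
\end{equation}
Integrating by parts and using $\partial_-(g^*)=(\partial_+g)^*$, we
find
\begin{align*}
\int|g|^2\Delta p&=4\int p\left(|\partial_-g|^2+|\partial_+g|^2
+2\Re(g^*\partial_-\partial_+g)\right),\\
8\,\Re\int g^*\,\partial_+g\,\partial_-p
&=-8\int p\left(|\partial_+g|^2+\Re(g^*\partial_-\partial_+g)\right).
\end{align*}
Substitution in the integral of \eqref{eq:pointwise} yields
\eqref{eq:identity}.

By \eqref{eq:LC}, $p>0$ and $\bom^2/V\ge p$. Since $g\in H^1_0(D)$, we
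have $4\|\partial_-g\|^2=\|\nabla g\|^2$. Hence
$Q(-\Delta\phi)\ge(\min p)\|\nabla g\|^2$, which is positive unless
$\phi=0$.
\end{proof}

For the layers \eqref{eq:stuart} the last term in \eqref{eq:identity}
vanishes, and the identity reduces to the weighted
$\bar\partial$-identity of Carleman and \citet{h65}. In general it is a
twisted identity of the kind used by \citet{ot87}, with weights chosen
by solving differential equations, as in \citet{b13}. The point here is
that the steady Euler equation supplies weights for which the left-hand
side is exactly Arnold's form.

Monotonicity and a single inflection point do not by themselves imply
admissibility. To see this, let $\kappa$ be a large even integer,
$W=\kappa^2\sech^2\kappa y$ and $V=W+1/(2b^2)$. Solve $U''=-VU$ with
$U(0)=0$ and $U'(0)=1$. As long as $U>0$ we have $U\le y$, so on $[0,b]$
\begin{equation*}
U'\ge1-\int_0^byV\,dy\ge1-\log2-\tfrac14>0 .
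\end{equation*}
Thus $U$ defines a monotone layer with one inflection point. Let
$\phi=\zeta(y)\cos(\kappa x/2)(\sech\kappa y)^{1/2}$, where
$\zeta\in C_c^\infty(-b,b)$ is fixed and equals one near zero. Then
$-\Delta\phi=\frac34W\phi$ up to an error exponentially small in
$\kappa$. Therefore
$Q(-\Delta\phi)\le(\frac9{16}-\frac34)\int W\phi^2+o(1)$, which is
negative for large $\kappa$.

\subsection{Control with Finite Arrays}
\label{sec:arrays}

Admissibility is also sufficient. The argument is a version of Finsler's
lemma on quadratic forms.

\begin{proposition}
\label{prop:arrays}
For an admissible layer there exist $N_0$, $\Lambda_0$ and $c_0>0$ such
that \eqref{eq:coercive} holds for all $N_c\ge N_0$, all slot profiles
and all $\Lambda\ge\Lambda_0$. These constants can be chosen uniformly
for a family of admissible layers whose functions $V$ form a compact
subset of $C(\overline D)$.
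\end{proposition}

\begin{proof}
Otherwise there are projections $\Pi_l$ corresponding to
$N_c\to\infty$, numbers $\Lambda_l\to\infty$, layers in the family with
$V_l\to V$ uniformly, and functions $w_l\rightharpoonup w$ such that
\begin{equation*}
\|w_l\|=1,\qquad
\int\frac{w_l^2}{V_l}+\Lambda_l\|\Pi_lw_l\|^2
\le\langle w_l,Gw_l\rangle+\frac1l .
\end{equation*}
As $G$ is compact, the right-hand side tends to $\langle w,Gw\rangle$.
The left-hand side is bounded away from zero, so $w\neq0$. Moreover
$\Pi_lw_l\to0$, and $Q(w)\le0$ by weak lower semicontinuity.

Let $H\in C^\infty(\overline D)$ be harmonic and even in $y$. The sums
$\sum_jH(a_j,b)h_j$ converge to $H$ as $N_c\to\infty$, uniformly on the
walls and hence in $D$. It follows that $\langle w,H\rangle=0$. By
\eqref{eq:green}, the even part $w_e$ of $w$ satisfies
$Gw_e\in H_0^2(D)$. Then $Q(w)=Q(w_e)+Q(w-w_e)>0$ by \eqref{eq:adm} and
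Lemma~\ref{lem:odd}, a contradiction.
\end{proof}

\subsection{Number of Actuators}
\label{sec:count}

For $U=\tanh\kappa y$, where $\kappa=1/\delta$, the parameters can be
given explicitly. Here $V=2\kappa^2\sech^2\kappa y$, and the even
solution of $-\phi''+n^2\phi=V\phi$ is
\begin{equation}
\phi_n(y)=\frac{\sinh ny}{n}\left(n\coth ny-\kappa\tanh\kappa y\right).
\label{eq:phin}
\end{equation}
Expressions at $n=0$ are understood as limits. Put $\tau(n)=n\coth nb$
and assume $\kappa b\tanh\kappa b>1$, as is the case when $b\ge2\delta$.
Then $k_c$ is the positive root of $\tau(k_c)=\kappa\tanh\kappa b$,
because for this root $\phi_{k_c}$ is positive in $(-b,b)$ and vanishes
at $\pm b$. Let $N=\lfloor k_c\rfloor$.

\begin{proposition}
\label{prop:count}
For this layer, if $N_c\ge2(N+1)$, then \eqref{eq:coercive} holds for
every $\Lambda$ larger than the number $\Lambda_*$ in
\eqref{eq:Lstar}. If $N_c\le2N$, it fails for every $\Lambda$.
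\end{proposition}

\begin{proof}
The form in \eqref{eq:coercive} is a compact perturbation of a coercive
form, so it suffices to decide whether it is positive. By
Lemma~\ref{lem:odd} we may restrict it to even functions, which we allow
to be complex. Let $A_n$ be the restriction of $A$ to the wavenumber
$n$. The second Dirichlet eigenvalue of $-\partial_y^2-V$ has an odd
eigenfunction and is therefore positive. Hence $A_n$ is positive for
$|n|>k_c$, is nonnegative with a one-dimensional kernel for $|n|=k_c$,
and is invertible with one negative direction for $|n|<k_c$. In
particular $Q\le0$ on a space of dimension $2N+1$. Since $\Pi$ has rank
$N_c$, the last assertion follows.

Assume now that $M:=N_c/2\ge N+1>k_c$. Set $e_n(y)=\cosh ny/\cosh nb$
and $\hat\rho(n)=\int_\TT\rho\cos nx\,dx$. The Fourier series of
$\sum_je^{ika_j}h_j$ shows that $\HH$ is spanned by $H_0=1$ and
\begin{equation*}
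H_k=\sum_{n\equiv k\ (\mathrm{mod}\ N_c)}
\frac{\hat\rho(n)}{n}\,e^{inx}e_n(y),\qquad k=1,\dots,N_c-1 .
\end{equation*}
The form thus splits over the residue classes of wavenumbers modulo
$N_c$. Each class contains at most one wavenumber of modulus at most
$k_c$. By conjugation, only the classes of $k=0,\dots,N$ need attention.
If $k=k_c$, the kernel of $A$ in this class is spanned by
$V\phi_ke^{ikx}$. This function is not orthogonal to $H_k$, so any
$\Lambda>0$ suffices.

Let $0\le k<k_c$. We claim that $s_k:=\langle H_k,A^{-1}H_k\rangle<0$.
For $|n|\ne k_c$ one has $A_n^{-1}e_n=V\phi_n/\phi_n(b)$. Integration by
parts and \eqref{eq:phin} give
\begin{equation}
d(n):=\int_{-b}^be_nA_n^{-1}e_n\,dy
=2\left[e_n'(b)-\frac{\phi_n'(b)}{\phi_n(b)}\right]
=\frac{\sigma(n)}{\tau(n)-\tau(k_c)},
\label{eq:d}
\end{equation}
where
\begin{equation*}
\sigma(n)=\frac{4n\,\tau(k_c)}{\sinh2nb}+\frac{2\kappa^2}{\cosh^2\kappa b}.
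\end{equation*}
Thus $s_0=2\pi d(0)<0$, while
$s_k=2\pi\sum_{n\equiv k}\hat\rho(n)^2d(n)/n^2$ for $k\ge1$. On
$[0,\infty)$ the function $\sigma$ is positive and decreasing, and
$\tau$ is increasing and convex. Hence, with
$\alpha=\sigma(k)/\tau'(k_c)$,
\begin{equation*}
d(k)\le-\frac{\alpha}{M-k},\qquad
0<d(n)\le\frac{\alpha}{|n|-M}\quad\text{for } n\equiv k,\ n\ne k .
\end{equation*}
The values of $|n|/M$ in this class are
$\xi,\,2-\xi,\,2+\xi,\,4-\xi,\dots$, where $\xi=k/M\in(0,1)$. The
assumptions on $\rho$ imply $|\hat\rho|\le1$,
$0\le\hat\rho(N_c-k)\le\hat\rho(k)$ and $\hat\rho(k)^2\ge1/2$. Therefore
\begin{align*}
\frac{M^3s_k}{2\pi\alpha}
&\le-\frac{\hat\rho(k)^2}{1-\xi}
\left[\frac1{\xi^2}-\frac1{(2-\xi)^2}\right]
+\sum_{j\ge2}\frac1{j^2(j-1)}\\
&\le-\frac{2}{\xi^2(2-\xi)^2}+\frac12<0,
\end{align*}
which proves the claim.

The vector $z=A^{-1}H_k$ is thus a negative direction of $A$. Its
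$A$-orthogonal complement within the class is $H_k^\perp$. Since $A$ is
invertible on the class and has only one negative direction there, it is
positive on $H_k^\perp$. For $w=\lambda z+w_1$ with $w_1\perp H_k$ we
obtain
\begin{equation*}
Q(w)+\Lambda\|\Pi w\|^2
=Q(w_1)+|\lambda|^2\left(s_k+\frac{\Lambda s_k^2}{\|H_k\|^2}\right).
\end{equation*}
The form is therefore positive in every class exactly when $\Lambda$
exceeds
\begin{equation}
\Lambda_*=\max_{0\le k<k_c}\frac{\|H_k\|^2}{|s_k|}.
\label{eq:Lstar}
\end{equation}
\end{proof}

\subsection{Formulation of the Stabilization Problem}
\label{sec:feedback}

Define the matrices $\bm S$ and $\bm B$ by
$S_{jl}=\langle\nabla h_j,\nabla h_l\rangle$ and
$B_{jl}=\langle h_j,h_l\rangle$. They depend only on the geometry. We
close the loop by setting
\begin{equation}
\bm c=\bm K\bm m,\qquad \bm K=\left(\bm S+\Lambda^{-1}\bm B\right)^{-1}.
\label{eq:K}
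\end{equation}
By \eqref{eq:psi}, \eqref{eq:meas} and \eqref{eq:green}, the
measurements are $m_j=(\bm S\bm c)_j-\langle w,h_j\rangle$. Relation
\eqref{eq:K} is thus equivalent to
$(\bm B\bm c)_j=-\Lambda\langle w,h_j\rangle$, whose unique solution is
$h=-\Lambda\Pi w$. The closed-loop streamfunction is
\begin{equation}
\psi=\bpsi+\G w,\qquad \G=G-\Lambda\Pi .
\label{eq:closed}
\end{equation}
The operator $\G$ is symmetric, and it is bounded from $L^q$ to
$W^{2,q}$ for $2\le q<\infty$.

It remains to specify the vorticity of the injected fluid. Extend
$\Theta=F^{-1}$ to a smooth function on $\RR$ such that
\begin{equation}
\Theta'\ge\theta>0\ \text{ on }\RR,\qquad
\Theta'=K_0\ge\|G\|+4\ \text{ outside a bounded interval }J,
\label{eq:Theta}
\end{equation}
where $K_0$ is a constant, and extend $F$ as its inverse. For $\nu=0$ we
impose one of the following two conditions on the part of the walls
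where $u_n<0$:
\begin{subequations}
\begin{align}
\omega&=F(\psi),\label{eq:inA}\\
\omega&=\omega_b:=\bom(\pm b)\qquad\text{(parallel layers only)}.
\label{eq:inB}
\end{align}
\end{subequations}
On the walls $\psi=\bpsi+\sum_jc_j\chi_j$, so \eqref{eq:inA} needs no
further measurements. With \eqref{eq:inB} the only actuation is the
linear blowing and suction \eqref{eq:K}. The viscous boundary condition
is given in \S\ref{sec:viscous}.

\section{Analytical Approach}
\label{sec:approach}

Let $\Phi'=\Theta$. The closed-loop energy-Casimir functional is
\begin{equation}
L(w)=\int R(w)-\frac12\langle w,\G w\rangle,\qquad
R(s)=\Phi(\bom+s)-\Phi(\bom)-\bpsi s .
\label{eq:L}
\end{equation}
Note that $\Theta(\bom)=\bpsi$ and $\Theta'(\bom)=1/V$.

\begin{lemma}
\label{lem:L}
Assume \eqref{eq:coercive}. There exist $r,c,C>0$ such that
\begin{equation*}
\|w\|^2-C\le L(w)\le C\|w\|^2\ \text{ for all }w,\qquad
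L(w)\ge c\|w\|^2\ \text{ for }\|w\|\le r .
\end{equation*}
They depend only on $c_0$, $\G$, $\theta$ and upper bounds for $|J|$,
$\Theta'$ and $|\Theta''|$.
\end{lemma}

\begin{proof}
The upper bound holds because $\Theta'$ is bounded. By \eqref{eq:Theta},
$R(s)\ge K_0s^2/2-K_0|J||s|$. Since $\G\le G$, this gives
$L(w)\ge2\|w\|^2-C\|w\|$ and hence the first lower bound.

For the second one, split $w=w_1+w_2$ with
$w_1=w\mathbf 1_{\{|w|\le\eta\}}$. Pointwise,
$2R(w)\ge(1/V-C\eta)w_1^2+\theta w_2^2$. Moreover
$\|w_2\|_{L^1}\le\|w\|^2/\eta$, and $\G$ maps $L^2$ to $L^\infty$, so
\begin{equation*}
\left|\langle w,\G w\rangle-\langle w_1,\G w_1\rangle\right|
=\left|\langle w_2,\G(w+w_1)\rangle\right|\le C\|w\|^3/\eta .
\end{equation*}
Applying \eqref{eq:coercive} to $w_1$, we obtain
\begin{equation*}
2L(w)\ge(c_0-C\eta)\|w_1\|^2+\theta\|w_2\|^2-C\|w\|^3/\eta .
\end{equation*}
We choose first $\eta$ and then $r$ small.
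\end{proof}

\begin{lemma}
\label{lem:boot}
Let functionals $L_t$, $0\le t\le T$, satisfy the bounds of
Lemma~\ref{lem:L} with common constants. Suppose that
$w\in C([0,T];L^2)$ and that, for some $\mu\ge0$,
\begin{equation*}
L_t(w(t))\le L_0(w(0))+\mu\int_0^t\|w(s)\|^2ds,\qquad 0\le t\le T.
\end{equation*}
Then $\|w(t)\|\le C'\|w(0)\|$ on $[0,T]$, where $C'$ depends only on
$r$, $c$, $C$ and $\mu T$.
\end{lemma}

\begin{proof}
As long as $\|w\|\le r$, Gronwall's inequality gives
$\|w(t)\|\le C_1\|w(0)\|$ with $C_1\ge1$. If $\|w(0)\|<r/C_1$, this
bound persists on $[0,T]$ by continuity. If $\|w(0)\|\ge r/C_1$, the
other lower bound and Gronwall's inequality give
$\|w(t)\|^2\le Ce^{\mu T}(1+\|w(0)\|^2)\le C_2\|w(0)\|^2$.
\end{proof}

For $\nu=0$ we use the following facts about transport through a
permeable boundary, due to \citet{b05}; see also
\citet[Chapter VI]{bf13}. They hold in bounded Lipschitz domains, and
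they apply to $D$ through an area-preserving map onto an annulus. Let
$\bu\in C([0,T];W^{1,4}(D))$ be divergence-free.
\begin{itemize}
\item[(T1)] Every bounded distributional solution of
$\partial_t\omega+\dv(\omega\bu)=0$ belongs to $C([0,T];L^q)$ for
$q<\infty$. It has a trace $\gamma$, bounded by $\|\omega\|_{L^\infty}$
and unique almost everywhere on $\{u_n\ne0\}$, such that
\begin{equation}
\left[\int\beta(\omega)\varphi\right]_{t_1}^{t_2}
=\int_{t_1}^{t_2}\left(\int\beta(\omega)\,\bu\cdot\nabla\varphi
-\oint\beta(\gamma)\,\varphi\,u_n\right)dt
\label{eq:renorm}
\end{equation}
for all $\beta\in C^1(\RR)$, $\varphi\in C^1(\overline D)$ and
$0\le t_1\le t_2\le T$.
\item[(T2)] Given bounded initial data and bounded values of $\gamma$ on
$\{u_n<0\}$, there is exactly one such solution. Its supremum norm does
not exceed that of the data.
\end{itemize}
By uniform approximation, \eqref{eq:renorm} extends to continuous
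$\beta$.

A \emph{weak solution} of the closed-loop Euler equations is a function
$\omega\in C([0,\infty);L^2)$, bounded on bounded time intervals, which
solves \eqref{eq:vort} and \eqref{eq:closed} with $\nu=0$ in the sense
of distributions, and whose trace satisfies the chosen inflow condition.
For such a function $\psi$ is continuous in time with values in
$W^{2,4}\subset C^1(\overline D)$, so (T1) applies.

\section{Results}
\label{sec:results}

\subsection{Inviscid Layers}

\begin{theorem}
\label{thm:euler}
Let $\bpsi$ be a log-concave layer or, more generally, an admissible
one. Let $N_c\ge N_0$ and $\Lambda\ge\Lambda_0$ be as in
Proposition~\ref{prop:arrays}. Apply the feedback \eqref{eq:K} with the
inflow condition \eqref{eq:inA} or, for a parallel layer,
\eqref{eq:inB}. Then a global weak solution exists for every
$\omega(0)\in L^\infty(D)$, and there is a constant $C$ such that every
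weak solution satisfies
\begin{equation}
\|\omega(t)-\bom\|+|\bm c(t)|\le C\,\|\omega(0)-\bom\|,\qquad t\ge0 .
\label{eq:euler}
\end{equation}
For the layer $U=\tanh(y/\delta)$ with $(b/\delta)\tanh(b/\delta)>1$,
the same conclusions hold whenever $N_c\ge2(N+1)$ and
$\Lambda>\Lambda_*$.
\end{theorem}

\begin{proof}
In all these cases \eqref{eq:coercive} holds, by
Propositions~\ref{prop:identity}--\ref{prop:count}. Existence is proved
in Appendix~\ref{sec:existence}. Since $h=-\Lambda\Pi w$, it suffices to
estimate $\|w\|$.

Write $L=\int[\Phi(\omega)-\Phi(\bom)]-E$, where
$E=\langle\bpsi,w\rangle+\frac12\langle w,\G w\rangle$. The symmetry of
$\G$ gives
\begin{equation*}
E(t_2)-E(t_1)=\left\langle\omega(t_2)-\omega(t_1),\,\varphi\right\rangle,
\qquad \varphi=\tfrac12\left(\psi(t_1)+\psi(t_2)\right).
\end{equation*}
We apply \eqref{eq:renorm} with $\beta(s)=s$, sum over a partition of
$[0,t]$ and refine the partition. Since $\psi$ is continuous with values
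in $C^1$ and $\bu\cdot\nabla\psi=0$, the result is
$E(t)-E(0)=-\int_0^t\oint\psi\gamma u_n$. Together with
\eqref{eq:renorm} for $\beta=\Phi$ and $\varphi=1$, this yields
\begin{equation}
L(w(t))-L(w(0))=-\int_0^t\oint
\left[\Phi(\gamma)-\psi\gamma-f(\psi)\right]u_n .
\label{eq:flux}
\end{equation}
Here $f$ is an arbitrary continuous function. It contributes nothing,
because $u_n=\mp\partial_x\psi$ at $y=\pm b$.

\emph{Condition \eqref{eq:inA}.} Take $f(\psi)=\min_s[\Phi(s)-\psi s]$,
the minimum being attained at $s=F(\psi)$. The bracket in
\eqref{eq:flux} is then nonnegative, and it vanishes where $u_n<0$.
Hence $L(w(t))\le L(w(0))$, and Lemma~\ref{lem:boot} with $\mu=0$ gives
\eqref{eq:euler}.

\emph{Condition \eqref{eq:inB}.} Now $L$ need not decrease, and we bound
its growth by means of a second Casimir. Fix $T$ and let
$\varepsilon=\max_{[0,T]}\|w\|$. Then $|h|\le\eta:=C_1\varepsilon$ on
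$[0,T]$, for a fixed $C_1$. Take $f(\psi)=\Phi(\omega_b)-\psi\omega_b$
and put $s=\gamma-\omega_b$. The bracket in \eqref{eq:flux} equals
$R(s)-hs$. It vanishes where $u_n<0$, and
\begin{equation*}
R(s)-hs\ge\tfrac12\theta s^2-\eta|s|\ge-\beta(s),\qquad
\beta(s):=\eta\min\left(|s|,2\eta/\theta\right).
\end{equation*}
Since $\beta(0)=0$, relations \eqref{eq:flux} and \eqref{eq:renorm} give,
for $t\le T$,
\begin{align*}
L(w(t))-L(w(0))&\le\int_0^t\oint\beta(\gamma-\omega_b)\,u_n\\
&=\int\beta(\omega(0)-\omega_b)-\int\beta(\omega(t)-\omega_b)\\
&\le\frac{2\eta^2}{\theta}
\left|\left\{|\omega(t)-\omega_b|<2\eta/\theta\right\}\right| .
\end{align*}
In the last step we used that $\beta$ takes its maximal value
$2\eta^2/\theta$ for $|s|\ge2\eta/\theta$. By Chebyshev's inequality the
last measure is at most
\begin{equation*}
\vartheta(\varepsilon)=\varepsilon+\left|\left\{\bom-\omega_b
<2C_1\varepsilon/\theta+\sqrt\varepsilon\right\}\right| .
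\end{equation*}
This tends to zero with $\varepsilon$, because $\bom>\omega_b$ in $D$.
If $\varepsilon\le r$, Lemma~\ref{lem:L} now gives
$c\varepsilon^2\le C\|w(0)\|^2+C\varepsilon^2\vartheta(\varepsilon)$.
Hence there are $r'>0$ and $C_2\ge1$, independent of $T$, such that
$\varepsilon\le r'$ implies $\varepsilon\le C_2\|w(0)\|$. As
$\varepsilon$ is continuous in $T$, this proves \eqref{eq:euler} when
$\|w(0)\|<r'/C_2$.

For the remaining data we note that $\|\omega(t)-\omega_b\|$ does not
increase, by \eqref{eq:renorm}. Thus
$\|w(t)\|\le\|w(0)\|+2\|\bom-\omega_b\|\le C\|w(0)\|$.
\end{proof}

The symmetry of the layer served only to let opposite slots act
together. The method is therefore not tied to the channel.

\begin{corollary}
Let $D\subset\RR^2$ be smooth, bounded and simply connected, and let
$\bpsi\in C^\infty(\overline D)$ solve $-\Delta\bpsi=P'(\bpsi)$ with a
smooth $P$ satisfying \eqref{eq:LC}. Let $\{h_j\}$ be a basis of the
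harmonic polynomials of degree at most $n$, and let
$m_j=\oint h_j\partial_n(\psi-\bpsi)$. If $n$ and $\Lambda$ are large,
then the conclusions of Theorem~\ref{thm:euler} hold for the feedback
\eqref{eq:K} and \eqref{eq:inA}.
\end{corollary}

\begin{proof}
The proof of Proposition~\ref{prop:identity} is unchanged. Harmonic
polynomials are uniformly dense among the harmonic functions continuous
on $\overline D$. Hence the limit $w$ in the proof of
Proposition~\ref{prop:arrays} satisfies $Gw\in H^2_0(D)$, and
Lemma~\ref{lem:odd} is not needed. Finally, $u_n$ is the tangential
derivative of $\psi$, so \eqref{eq:flux} and the rest of the argument
remain valid.
\end{proof}

\subsection{Viscous Layers}
\label{sec:viscous}

Let $\bpsi_0$ be the layer with profile $\erf(y/\delta)$, let $\bom_0$
be its vorticity, and let $\Theta$ and $F$ be as in \eqref{eq:Theta}.
For $\nu>0$ it evolves, with no forcing, into
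\begin{equation}
\bpsi(t,y)=\ell\,\bpsi_0(y/\ell),\qquad
\bom(t,y)=\ell^{-1}\bom_0(y/\ell),\qquad
\ell=\left(1+4\nu t/\delta^2\right)^{1/2}.
\label{eq:spread}
\end{equation}
At each time this is the error-function layer of thickness $\delta\ell$.
It satisfies $\bpsi=\Theta_t(\bom)$, where
$\Theta_t(s)=\ell\,\Theta(\ell s)$. We use \eqref{eq:spread} as the
reference flow in \eqref{eq:psi} and \eqref{eq:meas}, keep the constant
matrix $\bm K$, and impose on the whole of both walls
\begin{equation}
\omega=\Theta_t^{-1}(\psi)=\ell^{-1}F(\psi/\ell).
\label{eq:bcNS}
\end{equation}
This is a slip condition, and its right-hand side is determined by
$\bm c(t)$ and $\nu t$.

\begin{theorem}
\label{thm:ns}
For all $b,\delta>0$ there are $N_0$ and $\Lambda_0$ with the following
property. Fix $N_c\ge N_0$, a slot profile and $\Lambda\ge\Lambda_0$.
For every $\nu>0$ and $\omega(0)\in L^2(D)$, the system \eqref{eq:vort},
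\eqref{eq:closed}, \eqref{eq:bcNS} with the reference flow
\eqref{eq:spread} has a unique solution in $C([0,\infty);L^2)$ that is
smooth for $t>0$. It satisfies
\begin{equation}
\|\omega(t)-\bom(t)\|+|\bm c(t)|
\le C\,e^{-c\nu t}\,\|\omega(0)-\bom(0)\|,\qquad t\ge0,
\label{eq:ns}
\end{equation}
where $C,c>0$ are independent of $\nu$ and of the initial data.
\end{theorem}

\begin{proof}
Existence, uniqueness and smoothness are treated in
Appendix~\ref{sec:existence}. We first choose the controller. Since
$1/V=\Theta_t'(\bom)\ge\theta\ell^2$, there is an $\ell_0$ such that
$Q(w)\ge\|w\|^2$ for $\ell\ge\ell_0$. The layers with
$1\le\ell\le\ell_0$ form a compact family of log-concave layers.
Propositions~\ref{prop:identity} and~\ref{prop:arrays} thus provide
$N_0$ and $\Lambda_0$ for which \eqref{eq:coercive} holds uniformly in
$\ell\ge1$. From now on the controller is fixed, and all constants are
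independent of $\nu$, $t$ and the solution.

Let $L_t$ be the functional \eqref{eq:L} built from $\Theta_t$, and set
$\Omega=\bom_0(y/\ell)$. Its integrand is
\begin{equation*}
R_t(s)=\int_0^{\ell s}\left[\Theta(\Omega+s')-\Theta(\Omega)\right]ds' .
\end{equation*}
We have $\ell\dot\ell=2\nu/\delta^2$ and
$|\partial_t\Omega|\le C\nu\ell^{-2}$. Since $\Theta'$ and $\Theta''$
are bounded, it follows that $|\partial_tR_t(s)|\le C\nu s^2$. The
gradient of $L_t$ with respect to $w$ is
\begin{equation*}
q=\Theta_t(\omega)-\psi
=\ell\left[\Theta(\Omega+\ell w)-\Theta(\Omega)\right]-\G w,
\end{equation*}
and it vanishes on the walls by \eqref{eq:bcNS}.

The perturbation obeys $\partial_tw=-\bu\cdot\nabla\omega+\nu\Delta w$.
With $\Phi_t'=\Theta_t$, the contribution of advection is
\begin{equation*}
\int q\,\bu\cdot\nabla\omega=\oint\left[\Phi_t(\omega)-\psi\omega\right]u_n=0,
\end{equation*}
because on the walls $\omega$ is a function of $\psi$. The contribution
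of viscosity is $-\nu\langle\nabla q,\nabla w\rangle$, where
\begin{equation*}
\nabla q=\ell^2\Theta'(\Omega+\ell w)\nabla w
+\ell\left[\Theta'(\Omega+\ell w)-\Theta'(\Omega)\right]\nabla\Omega
-\nabla\G w .
\end{equation*}
Since $\bom_0'(0)=0$, we have $|\nabla\Omega|\le C\ell^{-2}$. The last
two terms are therefore bounded in $L^2$ by $C\|w\|$. Young's inequality
now gives
\begin{equation}
\frac{d}{dt}L_t(w)\le-\frac{\nu\theta\ell^2}{2}\|\nabla w\|^2+C_1\nu\|w\|^2 .
\label{eq:dL}
\end{equation}

We consider late times first. On the walls $q=0$ implies
$\theta\ell^2|w|\le|h|\le C\|w\|$. By the Poincar\'e inequality,
\begin{equation*}
\|w\|^2\le C\|\nabla w\|^2+C\oint w^2
\le C\|\nabla w\|^2+C\ell^{-4}\|w\|^2 .
\end{equation*}
Also $\theta\ell^2s^2/2\le R_t(s)\le C\ell^2s^2$. Hence there is an
$\ell_1>1$ such that, for $\ell\ge\ell_1$ and solutions of any size,
\begin{equation}
c\,\ell^2\|w\|^2\le L_t(w)\le C\ell^2\|w\|^2,\qquad
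\frac{d}{dt}L_t(w)\le-2c\nu L_t(w).
\label{eq:late}
\end{equation}

The value $\ell_1$ is reached at $t_1=\delta^2(\ell_1^2-1)/(4\nu)$. On
$[0,t_1]$ the functions $\Theta_t$ satisfy \eqref{eq:Theta} with uniform
bounds, so Lemma~\ref{lem:L} holds with common constants. By
\eqref{eq:dL} we may apply Lemma~\ref{lem:boot} with $\mu=C_1\nu$. Since
$\mu t_1$ does not depend on $\nu$, we obtain $\|w(t)\|\le C\|w(0)\|$ on
$[0,t_1]$. Combining this with \eqref{eq:late} proves \eqref{eq:ns}.
\end{proof}

\section{Discussion and Conclusions}
\label{sec:final}

We have shown that symmetric log-concave shear layers can be made
nonlinearly stable from the walls, in the absence of viscosity and
however many unstable modes they have. For the diffusing error-function
layer the stability is uniform in the Reynolds number. For these layers
this confirms the expectation of \citet{ps18} that sufficiently many
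remote actuators can stabilize a shear layer. Neither a Riccati equation
nor a state estimator is needed. Admissibility is exactly the condition
under which the feedback \eqref{eq:K} can make Arnold's form definite.
For the hyperbolic-tangent layer, the least number of actuator pairs
that achieves this is $2N+1$ or $2N+2$.

The results are not uniform in the thickness. In the notation of
\S\ref{sec:count}, one has
$\Lambda_*\ge\|e_k\|_{L^2(-b,b)}^2/|d(k)|$ for each $k<k_c$. Taking $k$
close to $1/(2\delta)$ in \eqref{eq:d} gives
$\Lambda_*\ge c\,\delta^2e^{b/\delta}$ for fixed $b$ and small $\delta$.
The term $\Lambda^{-1}\bm B$ in \eqref{eq:K} must thus be exponentially
small for thin layers. This is the counterpart of the exponential loss
of control authority which Protas and Sakajo found for the vortex sheet.

Several questions remain open. For the Euler equations we have proved
Lyapunov stability, and we claim neither convergence to the layer nor
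uniqueness of weak solutions. The viscous theorem uses the slip
condition \eqref{eq:bcNS} and does not cover no-slip walls. The feedback
is assumed to be exact and instantaneous, and delays, noise and
three-dimensional perturbations are not treated. Finally, the example in
\S\ref{sec:invisible} shows that some monotone layers with two length
scales are beyond the reach of this method. It does not show that they
cannot be stabilized by other means.

\appendix
\section{Existence of Closed-Loop Solutions}
\label{sec:existence}

Let $\nu=0$ and consider \eqref{eq:inA}. Let $F_\Gamma$ be $F$ truncated
at the levels $\pm\Gamma$. For $\epsilon>0$ set
$\omega^\epsilon(t)=\omega(0)$ for $t\le0$ and
\begin{equation*}
\psi^\epsilon(t)=\bpsi+\G\left(\omega^\epsilon(t-\epsilon)-\bom\right).
\end{equation*}
Using (T2) on successive intervals of length $\epsilon$, we solve the
transport equation with this streamfunction and the inflow data
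$F_\Gamma(\psi^\epsilon)$. The solutions and their traces, extended by
zero where $u_n^\epsilon=0$, are bounded by
$\max(\Gamma,\|\omega(0)\|_{L^\infty})$.

By \eqref{eq:renorm}, the functions
$t\mapsto\langle\omega^\epsilon,\varphi\rangle$ are equicontinuous. Along
a subsequence, $\omega^\epsilon(t)\rightharpoonup\omega(t)$ in $L^4$,
locally uniformly in $t$, and the traces converge weakly-$*$ to some
$\gamma$. The operator $\G:L^4\to C^1(\overline D)$ is compact, so
$\psi^\epsilon\to\psi=\bpsi+\G(\omega-\bom)$ in $C^1(\overline D)$,
locally uniformly in $t$. Relation \eqref{eq:renorm} with $\beta(s)=s$
passes to the limit. By (T1), $\omega$ is continuous with values in
$L^2$ and $\gamma$ is its trace. On compact subsets of $\{u_n<0\}$ the
approximate traces eventually equal $F_\Gamma(\psi^\epsilon)$, so
$\gamma=F_\Gamma(\psi)$ there.

Choose $\Gamma$ larger than the bound on $|F(\psi)|$ implied by
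\eqref{eq:euler}. The proof of \eqref{eq:euler} applies as long as
$|F(\psi)|\le\Gamma$, so by continuity the truncation is never active.
For \eqref{eq:inB} the construction is the same, with no truncation.

Now let $\nu>0$, and allow the constants to depend on $\nu$. Let
$\mathcal A=-\nu\Delta$ with Dirichlet conditions. Let $Z(t,w)$ be the
harmonic extension of the wall values of
$\Theta_t^{-1}(\bpsi-\Lambda\Pi w)-\bom$. Since $\Pi$ has finite rank,
$Z$ is a smooth function of $(t,w)\in[0,\infty)\times L^2$ with values
in every $H^k$, and it is Lipschitz on bounded sets. The integral form
of the problem is
\begin{equation*}
w(t)=e^{-t\mathcal A}w(0)+\int_0^te^{-(t-s)\mathcal A}
\left[\mathcal AZ(s,w(s))-\dv(\omega\bu)(s)\right]ds .
\end{equation*}
The embeddings $H^1\subset\mathrm{Dom}(\mathcal A^{1/8})$ and
$\mathrm{Dom}(\mathcal A^{2/3})\subset W_0^{1,3}$ give
\begin{equation*}
\|\mathcal Ae^{-t\mathcal A}Z\|\le Ct^{-7/8}\|Z\|_{H^1},\qquad
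\|e^{-t\mathcal A}\dv(\omega\bu)\|\le Ct^{-2/3}\|\omega\|\,\|\bu\|_{L^6}.
\end{equation*}
The velocity $\bu\in L^6$ is a bounded affine function of $w\in L^2$.
The contraction principle therefore yields a unique solution in
$C([0,T];L^2)$. Its time of existence is bounded below as long as the
initial time and the norm of the data stay bounded.

For smoothness we use the parameter trick of \citet{a90}. The function
$t\mapsto w(\lambda t)$ solves a fixed-point equation which depends
smoothly on $\lambda$ near one, because the semigroup is analytic. By
the implicit function theorem, $w$ is smooth in $t>0$ with values in
$L^2$. We then apply elliptic regularity repeatedly to
$\mathcal A(w-Z)=-\partial_tw-\dv(\omega\bu)$ and to its time
derivatives, which shows that $w$ is smooth up to the walls. The proof
of \eqref{eq:ns} thus applies on the maximal interval of existence. It
excludes blow-up of $\|w\|$, so the solution is global.

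\begin{thebibliography}{99}

\bibitem[Ammari et al.(2026)]{ahy26}
K. Ammari, T. Hmidi and H. Yang. Boundary control of two-dimensional
point-vortex systems. arXiv:2610.11564, 2026.

\bibitem[Angenent(1990)]{a90}
S. B. Angenent. Nonlinear analytic semiflows. \emph{Proc. Roy. Soc.
Edinburgh A} 115, 91--107, 1990.

\bibitem[Arnold(1966)]{a66}
V. I. Arnold. On an a priori estimate in the theory of hydrodynamical
stability. \emph{Izv. Vyssh. Uchebn. Zaved. Mat.} no.~5, 3--5, 1966.

\bibitem[Balogh et al.(2001)]{blk01}
A. Balogh, W.-J. Liu and M. Krstic. Stability enhancement by boundary
control in 2-D channel flow. \emph{IEEE Trans. Automat. Control} 46,
1696--1711, 2001.

\bibitem[Belhadjoudja et al.(2024)]{bkw24}
M. C. Belhadjoudja, M. Krstic and E. Witrant. Convection-enabled
boundary control of a 2D channel flow. arXiv:2403.15958, 2024.

\bibitem[Bloch et al.(1992)]{bkms92}
A. M. Bloch, P. S. Krishnaprasad, J. E. Marsden and G. S\'anchez de
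Alvarez. Stabilization of rigid body dynamics by internal and external
torques. \emph{Automatica} 28, 745--756, 1992.

\bibitem[B{\l}ocki(2013)]{b13}
Z. B{\l}ocki. Suita conjecture and the Ohsawa-Takegoshi extension
theorem. \emph{Invent. Math.} 193, 149--158, 2013.

\bibitem[Boyer(2005)]{b05}
F. Boyer. Trace theorems and spatial continuity properties for the
solutions of the transport equation. \emph{Differential Integral
Equations} 18, 891--934, 2005.

\bibitem[Boyer and Fabrie(2013)]{bf13}
F. Boyer and P. Fabrie. \emph{Mathematical Tools for the Study of the
Incompressible Navier-Stokes Equations and Related Models}. Springer,
2013.

\bibitem[Coron(1999)]{c99}
J.-M. Coron. On the null asymptotic stabilization of the two-dimensional
incompressible Euler equations in a simply connected domain. \emph{SIAM
J. Control Optim.} 37, 1874--1896, 1999.

\bibitem[Dorsz and Glass(2022)]{dg22}
J. Dorsz and O. Glass. Exact controllability of the vortex system by
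means of a single vortex. arXiv:2209.06483, 2022.

\bibitem[Gallay and \v{S}ver\'ak(2024)]{gs24}
T. Gallay and V. \v{S}ver\'ak. Arnold's variational principle and its
application to the stability of planar vortices. \emph{Anal. PDE} 17,
681--722, 2024.

\bibitem[Glass(2005)]{g05}
O. Glass. Asymptotic stabilizability by stationary feedback of the
two-dimensional Euler equation: the multiconnected case. \emph{SIAM J.
Control Optim.} 44, 1105--1147, 2005.

\bibitem[Hochgerner(2019)]{h19}
S. Hochgerner. Feedback control of charged ideal fluids.
arXiv:1905.04778, 2019.

\bibitem[H\"ormander(1965)]{h65}
L. H\"ormander. $L^2$ estimates and existence theorems for the
$\bar\partial$ operator. \emph{Acta Math.} 113, 89--152, 1965.

\bibitem[Krstic(2026a)]{k26a}
M. Krstic. Fredholm backstepping with Heymann pre-feedback for
linearized Navier-Stokes 2D channel. arXiv:2609.19331, 2026.

\bibitem[Krstic(2026b)]{k26b}
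M. Krstic. Stabilization of Yih's viscosity jump interface in a channel.
arXiv:2609.22384, 2026.

\bibitem[Lin(2003)]{l03}
Z. Lin. Instability of some ideal plane flows. \emph{SIAM J. Math.
Anal.} 35, 318--356, 2003.

\bibitem[Morgulis and Yudovich(2002)]{my02}
A. Morgulis and V. Yudovich. Arnold's method for asymptotic stability of
steady inviscid incompressible flow through a fixed domain with
permeable boundary. \emph{Chaos} 12, 356--371, 2002.

\bibitem[Ohsawa and Takegoshi(1987)]{ot87}
T. Ohsawa and K. Takegoshi. On the extension of $L^2$ holomorphic
functions. \emph{Math. Z.} 195, 197--204, 1987.

\bibitem[Protas and Sakajo(2018)]{ps18}
B. Protas and T. Sakajo. Harnessing the Kelvin-Helmholtz instability:
feedback stabilization of an inviscid vortex sheet. \emph{J. Fluid
Mech.} 852, 146--177, 2018. arXiv:1711.03249.

\bibitem[Raymond(2006)]{r06}
J.-P. Raymond. Feedback boundary stabilization of the two-dimensional
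Navier-Stokes equations. \emph{SIAM J. Control Optim.} 45, 790--828,
2006.

\bibitem[Stuart(1967)]{s67}
J. T. Stuart. On finite amplitude oscillations in laminar mixing layers.
\emph{J. Fluid Mech.} 29, 417--440, 1967.

\bibitem[Vazquez and Krstic(2007)]{vk07}
R. Vazquez and M. Krstic. A closed-form feedback controller for
stabilization of the linearized 2-D Navier-Stokes Poiseuille system.
\emph{IEEE Trans. Automat. Control} 52, 2298--2312, 2007.

\bibitem[Wang(2025)]{w25}
G. Wang. Nonlinear stability of plane ideal flows in a periodic channel.
arXiv:2503.23857, 2025.

\end{thebibliography}

\end{document}
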